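\documentclass[a4paper,10pt,abstracton]{scrartcl}

\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Approximation Thresholds for Solver-aided Selection of Relevant Scenarios in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well one can choose $k$ scenarios that maximize the lower bound of the master problem, for robust problems with $n$ binary first-stage variables and nonnegative costs. For two-stage problems in which buying more in the first stage never hurts, a randomized method that solves master problems with at most $k$ scenarios comes within a factor $2$ of the best choice if $k\ge 2(n+1)^2$, however large the uncertainty set is. Assuming that the polynomial hierarchy does not collapse, we determine the best ratio that a polynomial-time method with arbitrary training and access to an integer programming solver can guarantee for these problems when $k=\lfloor n^\gamma\rfloor$. It is exactly $\lceil\gamma/(\gamma-1)\rceil$ for $\gamma>1$, and $\min\{k,n/k\}$ up to a factor $n^\varepsilon$ for $\gamma<1$. Under the same assumption we obtain the thresholds for one-stage and general two-stage problems, and show that without the solver no polylogarithmic ratio is possible for two-stage shortest path problems.
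\end{abstract}

\section{Introduction}
Robust optimization protects a decision against every realization in an uncertainty set \cite{kouvelis,bental}, and its two-stage version postpones a part of the decision until the realization is known \cite{adjustable}. If the uncertainty set is a long list of scenarios, the usual approach is to solve a master problem on a few of them and to add others iteratively \cite{zeng}. Each scenario makes the master problem harder, so it matters which ones are chosen.

Goerigk and Kurtz \cite{gk} formalized this choice as the \textit{Relevant Scenario Recognition Problem}: find $k$ scenarios whose master problem has the largest value. They proved NP-hardness and trained a classifier to predict good scenarios for two-stage shortest path and traveling salesperson problems. Lin et al.\ \cite{lin} proposed a greedy method and a neural imitation of it, and noted that the objective is not submodular. Neither work gives an approximation ratio. Scenario reduction \cite{khosravi,fairbrother} offers guarantees that depend on the data and compare with the full problem. The closest approximation results concern max-min covering, where one looks for the $k$ demands that are most expensive to cover \cite{feige,gupta}. They use the structure of particular covering problems and give, e.g., logarithmic ratios for set cover.

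In this work we determine how well relevant scenarios can be selected in the worst case. NP-hardness does not answer this question, since anyone who solves master problems has an integer programming solver at hand. We therefore allow a method both unlimited training and polynomially many solver calls. Throughout, costs are nonnegative and $n$ is the number of binary first-stage variables. The second stage may be much larger than $n$, and it is so in our hard two-stage instances.

\textit{Contributions.} We call a two-stage problem monotone if first-stage purchases can be combined and additional purchases never hurt. Both problems tested in \cite{gk} are of this type. For all monotone problems we give a sampling method whose ratio depends neither on the number of scenarios nor on the second-stage problem. Assuming that the polynomial hierarchy does not collapse, we prove matching lower bounds for the two-stage traveling salesperson problem. The best ratio turns out to be a step function, which drops to $2,3,4,\ldots$ at $k=n^2,n^{3/2},n^{4/3},\ldots$ Under the same assumption we treat the non-monotone cases; see Table~\ref{tab}. We also show that solver calls cannot be replaced by learning: without them, no polylogarithmic ratio is possible for two-stage shortest paths, even for values of $k$ at which our method has ratio $2$.

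\begin{table}[htbp]
\begin{center}
\begin{tabular}{l|cccc}
 & $0<\gamma\le 1/2$ & $1/2<\gamma<1$ & $1<\gamma<2$ & $\gamma\ge 2$\\
\hline
Monotone two-stage & $k$ & $n/k$ & $\lceil\gamma/(\gamma-1)\rceil$ & $2$\\
One-stage & $\infty$ & $\infty$ & $\sqrt n$ & $\sqrt n$\\
General two-stage & $\infty$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
\caption{Best ratio of randomized polynomial-time methods with training and solver calls for $k=\lfloor n^\gamma\rfloor$, unless the polynomial hierarchy collapses. Constant entries are exact. Polynomial entries are tight up to a factor $n^\varepsilon$ for every $\varepsilon>0$.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Robust Optimization}
Let $X\subseteq\{0,1\}^n$ be a nonempty set given by linear inequalities, and write $[m]=\{1,\ldots,m\}$. For scenarios $c^1,\ldots,c^m\in\R^n_{\ge0}$ the one-stage problem is
\begin{equation}\label{RP}\tag{RP}
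\min_{x\in X}\ \max_{i\in[m]}\ (c^i)^\top x .
\end{equation}

\subsection{Two-stage Robust Optimization}
For $c\in\R^n_{\ge0}$ the two-stage problem is
\begin{equation}\label{2RP}\tag{2RP}
\min_{x\in X}\ c^\top x+\max_{i\in[m]}Q_i(x),
\end{equation}
where the second-stage cost $Q_i(x)\in[0,\infty]$ is the optimal value of a mixed-integer linear program whose right-hand side is affine in $x$. Its objective and constraints may both depend on the scenario $i$. All data are rational, and we assume that \eqref{2RP} has a finite value. Problem \eqref{RP} is the case $c=0$, $Q_i(x)=(c^i)^\top x$.

We call \eqref{2RP} \textit{monotone} if $X$ is closed under the componentwise maximum $x\vee x'$, and $Q_i(x')\le Q_i(x)$ holds for all $i$ and all $x\le x'$ in $X$. Facility location and network design without a budget constraint are examples. So are the \textit{two-stage shortest path problem} (SP) and the \textit{two-stage traveling salesperson problem} (TSP) of \cite{gk}. There we buy edges of a directed graph, and $Q_i(x)$ is the cost in scenario $i$ of a cheapest source-sink path or tour on the bought edges. Edges without a purchase cost are always available and need no first-stage variable.

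A pair $(x,\mu)\in X\times\R_{\ge0}$ has \textit{cost} $c^\top x+\mu$, and it \textit{serves} scenario $i$ if $Q_i(x)\le\mu$. The \textit{master problem} for $\I\subseteq[m]$ asks for a cheapest pair that serves all of $\I$. We denote its value by $v(\I)$. To \textit{merge} two pairs is to form $(x\vee x',\max\{\mu,\mu'\})$. In a monotone problem, the merged pair serves every scenario served by one of the two pairs, and its cost is at most the sum of their costs.

\section{The Relevant Scenario Recognition Problem}
For $k\le m$, the problem introduced in \cite{gk} is
\begin{equation}\tag{RSRP}
v_k:=\max\{v(\I):\I\subseteq[m],\ |\I|\le k\}.
\end{equation}
A \textit{selection rule} is a randomized polynomial-time algorithm that returns a set $\I$ of at most $k$ scenarios. It may read an arbitrary advice string of polynomial length that depends only on the input length. This covers every trained model of polynomial size, whatever the effort of training. A \textit{solver-aided} rule may also call an NP oracle, which lets it solve any mixed-integer linear program. A rule has \textit{ratio} $\rho$ if, on every instance with $n$ large enough, $v(\I)\ge v_k/\rho$ holds with probability at least $2/3$.

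For monotone problems, merging shows that $v_k\le k\,v_1$. Hence the single scenario with the largest deterministic optimal value, which is feature $f_{3,1}$ in \cite{gk}, gives ratio $k$. Our first theorem implies that this can hardly be improved for $k\le\sqrt n$.

\begin{theorem}\label{thm:tsp}
Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and let $k=\lfloor n^\gamma\rfloor$. Unless the polynomial hierarchy collapses, no solver-aided rule for the two-stage TSP has ratio
\begin{enumerate}
\item[(a)] $(1-\varepsilon)(\beta+1)$, where $\beta$ is any positive integer with $\beta(\gamma-1)<\gamma$, or
\item[(b)] $n^{-\varepsilon}\min\{k,n/k\}$, if $\gamma<1$.
\end{enumerate}
\end{theorem}

Part (a) excludes every constant below $\lceil\gamma/(\gamma-1)\rceil$ if $\gamma>1$, and every constant if $\gamma=1$.

For the proof, let $\psi(a,u)$ be a Boolean formula of size at most $s$ with $a,u\in\{0,1\}^s$. Call $a$ \textit{good} if $\psi(a,u)=1$ for all $u$. Deciding whether a good $a$ exists is $\Sigma_2^p$-complete. We hide $a$ in a set of scenarios by means of a code, following the approach of Umans \cite{umans} to hardness of approximation at this level. The code in the first lemma is a variant of that of Parvaresh and Vardy \cite{pv}; see also \cite{guv}.

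\begin{lemma}\label{lem:code}
Fix $r\in\mathbb N$, and let $q=2^e$ and $h=rs^2$. There is a map $(a,\xi)\mapsto\sigma_a(\xi)$ from $\{0,1\}^s\times\F_q$ to $\F_q^r$ such that, for every $T\subseteq\F_q^r$ with $e|T|<s^r$, the set
\[
\Lambda(T):=\{a:\ \sigma_a(\xi)\in T\text{ for at least $h$ values }\xi\in\F_q\}
\]
can be listed in time polynomial in $s$ and $q$.
\end{lemma}
\begin{proof}
Compute an irreducible $E\in\F_2[Y]$ of degree $s$ \cite{shoup}. Read $a$ as a polynomial in $\F_2[Y]$ of degree less than $s$. Let $a_j=a^{s^j}\bmod E$ and $\sigma_a(\xi)=(a_0(\xi),\ldots,a_{r-1}(\xi))$.

Given $T$, find a nonzero $f\in\F_2[Z_0,\ldots,Z_{r-1}]$ of degree less than $s$ in each variable that vanishes on $T$. It exists because its $s^r$ coefficients are subject to $e|T|$ homogeneous linear equations over $\F_2$. If $a\in\Lambda(T)$, then $f(a_0,\ldots,a_{r-1})$ has degree at most $r(s-1)^2<h$ and at least $h$ roots, so it is the zero polynomial. Reducing modulo $E$ shows that $a$ is a root of $f(Z,Z^s,\ldots,Z^{s^{r-1}})$ in the field $\F_2[Y]/(E)$. This polynomial has degree less than $s^r$. It is nonzero, as distinct monomials of $f$ give distinct powers of $Z$. We find its roots deterministically in polynomial time \cite{berlekamp} and test each of them.
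\end{proof}

Next, let $\beta,P,G$ be positive integers and $\tau=\lfloor\beta k/P\rfloor$, and suppose that
\begin{equation}\label{eq:par}
P^\beta Gh\le k,\qquad Gh\le q,\qquad e\tau<s^r,\qquad\text{and}\qquad (P=1\ \text{ or }\ G\le\beta+1).
\end{equation}
The scenarios will be the pairs $(z,\sigma)\in[P]^\beta\times\F_q^r$. A \textit{plan} is a pair $(y,T)$ with $y\in[P]^\beta$, $T\subseteq\F_q^r$ and $|T|\le\tau$. It \textit{covers} $(z,\sigma)$ if $\sigma\in T$, or if $z_j\ne y_j$ for all $j\in[\beta]$. It is \textit{valid} if $\Lambda(T)$ contains no good $a$. By Lemma~\ref{lem:code}, validity can be verified in polynomial time, given one $u$ with $\psi(a,u)=0$ for each $a\in\Lambda(T)$.

\begin{lemma}\label{lem:plans}
Assume \eqref{eq:par}. If there is no good $a$, then any $k$ scenarios are covered by one valid plan. If there is a good $a$, then some set of at most $k$ scenarios cannot be covered by fewer than $G$ valid plans.
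\end{lemma}
\begin{proof}
Without a good $a$, every plan is valid. For a uniformly random $y$, a given $z$ agrees with $y$ in some coordinate with probability at most $\beta/P$. Hence for some $y$ this happens for at most $\tau$ of the $k$ scenarios. We put their symbols $\sigma$ into $T$.

Now let $a$ be good. Take $J\subseteq\F_q$ with $|J|=Gh$ and consider $[P]^\beta\times\{\sigma_a(\xi):\xi\in J\}$, which has at most $k$ elements. Let at most $G-1$ valid plans be given. There is a $z$ that agrees with the vector $y$ of each of them in some coordinate. This is trivial if $P=1$, and otherwise we copy $z_j$ from the $j$th plan. By validity, the set $T$ of each plan contains $\sigma_a(\xi)$ for fewer than $h$ values of $\xi$. So for some $\xi\in J$, none of the plans covers $(z,\sigma_a(\xi))$.
\end{proof}

It remains to represent plans by purchases that overlap very little.

\begin{lemma}\label{lem:sets}
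Fix $\varepsilon\in(0,1)$. Let $G,\ell\in\mathbb N$, and let $B$ be the smallest power of two above $4^{1/\varepsilon}G$. There is a circuit of size polynomial in $G$ and $\ell$ that maps each $\pi\in\{0,1\}^\ell$ to a set $S_\pi\subseteq[\ell]\times[B]$ of size $\ell$, such that the sets of any $G$ distinct strings have more than $(1-\varepsilon)G\ell$ elements in their union.
\end{lemma}
\begin{proof}
Let $S_\pi=\{(j,\Gamma(\pi,j)):j\in[\ell]\}$, where the values $\Gamma(\pi,j)\in[B]$ are uniform and $G\ell$-wise independent. Such values are obtained by evaluating a random polynomial of degree less than $G\ell$ over a binary field with at least $\max\{\ell2^\ell,B\}$ elements and keeping $\log_2B$ bits. This gives the circuit.

Fix $G$ distinct strings and reveal their $G\ell$ elements one by one. Each repeats an earlier element with conditional probability less than $G/B$. So at least $\varepsilon G\ell$ repetitions occur with probability at most $2^{G\ell}(G/B)^{\varepsilon G\ell}<2^{-G\ell}$. There are at most $2^{G\ell}$ choices of strings, hence some $\Gamma$ works for all of them.
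\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsp}]
Let $n=s^\kappa$ for a sufficiently large integer constant $\kappa$, and let $s$ be large. Set $r=\lceil\kappa\gamma\rceil+1$, and let $q$ be the smallest power of two with $q\ge k$. Choose
\[
\text{(a)}\quad G=\beta+1,\ \ P=\big\lfloor(k/(Gh))^{1/\beta}\big\rfloor,\qquad\quad
\text{(b)}\quad \beta=P=1,\ \ G=\big\lfloor\min\{k,n/k\}/s^3\big\rfloor .
\]
Then \eqref{eq:par} holds, where we use $e\tau=O(s^{\kappa\gamma}\log s)$. Plans can be encoded with $\ell=O(\tau\log s)$ bits. In case (a) this gives $G\ell=O(n^{\gamma(1-1/\beta)}s^2\log s)$, and the assumption on $\beta$ says that $\gamma(1-1/\beta)<1$. In case (b) it gives $G\ell=O(ns^{-3}\log s)$. In both cases $B\ell=O(G\ell)=o(n)$, so we can regard the sets of Lemma~\ref{lem:sets} as subsets of $[n]$. Their circuit depends only on $s$ and is given as advice. Note also that in both cases the ratio in the theorem is at most $(1-\varepsilon)G$.

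Consider the statement that $\chi\in\{0,1\}^n$ is the indicator vector of $S_\pi$, where $\pi$ encodes a valid plan that covers scenario $i$. It has witnesses of polynomial size that can be checked in polynomial time. Hence we can construct a 3-CNF formula in $\chi$, the bits of $i$ and auxiliary variables, which is satisfiable for given $\chi$ and $i$ exactly if the statement holds.

The standard reduction \cite[Theorem~7.46]{sipser}, with an additional edge from the last node to the first, turns this formula into a digraph with a ``true'' and a ``false'' entry edge for every variable. Each Hamiltonian cycle uses exactly one of the two, and the assignments obtained in this way are exactly the satisfying ones. Our TSP instance is the complete digraph on the same nodes. The true entry edges of $\chi_1,\ldots,\chi_n$ have purchase cost one, and all other edges are free. In scenario $i$, an edge costs $n+1$ if it is missing from the constructed digraph or if it is an entry edge that contradicts the bits of $i$. All other edges cost zero.

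Thus $Q_i(x)=0$ if the purchase $x$ contains $S_\pi$ for a valid plan $\pi$ that covers $i$, and $Q_i(x)>n\ge G\ell$ otherwise. By Lemma~\ref{lem:sets}, a purchase of cost at most $(1-\varepsilon)G\ell$ contains $S_\pi$ for fewer than $G$ strings $\pi$. Lemma~\ref{lem:plans} therefore yields
\[
v_k\le\ell\ \text{ if no good $a$ exists},\qquad v_k>(1-\varepsilon)G\ell\ \text{ otherwise}.
\]
In the second case a rule with ratio $(1-\varepsilon)G$ returns a set with $v(\I)>\ell$ with probability at least $2/3$. In the first case it never does. One oracle call tests this inequality. After amplifying and fixing the random bits, we obtain $\Sigma_2^p\subseteq \mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The Karp--Lipton theorem \cite{karp}, relative to an NP oracle, then implies that the hierarchy collapses.
\end{proof}

For SP, all features of \cite{gk} can be computed in polynomial time, so their heuristic is a selection rule that needs no solver. The next theorem, proved in the appendix, applies to all such rules.

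\begin{theorem}\label{thm:sp}
Fix $\gamma,\lambda>0$ and let $k=\lfloor n^\gamma\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, no selection rule without solver calls has ratio $(\log n)^\lambda$ for the two-stage SP, even on graphs with two layers between source and sink.
\end{theorem}

By \cite{karp}, this assumption holds unless the polynomial hierarchy collapses. The last two rows of Table~\ref{tab} are also proved in the appendix.

\begin{theorem}\label{thm:other}
Fix $\gamma>0$ and $\varepsilon\in(0,1/2)$, and let $k=\lfloor n^\gamma\rfloor$. Unless the polynomial hierarchy collapses, no solver-aided rule has
\begin{enumerate}
\item[(a)] a finite ratio for general problems \eqref{2RP},
\item[(b)] a finite ratio for \eqref{RP} if $\gamma<1$, or ratio $n^{1/2-\varepsilon}$ for \eqref{RP} if $\gamma>1$.
\end{enumerate}
For $\gamma>1$, a deterministic rule without solver calls has ratio $O(\sqrt{n\log n})$ for \eqref{RP}.
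\end{theorem}

\section{Sampling Method}

\subsection{Selection of Relevant Scenarios}
In this section the problem is monotone. Like the heuristic of \cite{gk}, Algorithm~\ref{alg} draws scenarios according to weights, but it corrects the weights using the master solutions. In each \textit{round} it draws $k$ scenarios that are not yet served, solves their master problem and merges the solution into the current pair. An \textit{iteration} consists of $tp$ rounds, after which the weights of the scenarios that remain unserved are doubled.

Both ingredients have predecessors. Sampling, solving and merging is used for set cover in data streams \cite{demaine,assadi}, and a related scheme is used for hitting set kernelization \cite{fomin}. There the result is compared with the full optimum, and ratio $\alpha$ in \cite{assadi} uses samples whose size grows like $m^{1/\alpha}$. The doubling of weights follows Clarkson \cite{clarkson}; see also \cite{bg}. Combining the two makes the sample size independent of $m$.

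\begin{algorithm}\caption{(Sample, Merge and Reweight)}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} monotone instance, $k,t,p,N\in\mathbb N$, weights $w_1,\ldots,w_m>0$ with sum one
\State {\bfseries Output:} at most $k$ scenarios
\For{$N$ iterations}
\State set $(x,\mu)=(0,0)$ and $R=[m]$
\For{$tp$ rounds, as long as $R\ne\emptyset$}
\State draw $k$ scenarios independently from $R$, proportionally to $w$, and call their set $\I$
\State solve the master problem for $\I$ and merge its solution into $(x,\mu)$
\State set $R=\{i\in[m]:Q_i(x)>\mu\}$
\EndFor
\State double $w_i$ for all $i\in R$
\EndFor
\State \textbf{Return:} the drawn set $\hat\I$ with the largest value $v(\hat\I)$
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Guarantee}
Within an iteration the set $R$ only shrinks, and a drawn scenario leaves it in the same round. We write $w(R)$ for its total weight.

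\begin{lemma}\label{lem:shrink}
Consider $t$ consecutive rounds of an iteration, and let $R_0$ and $R_t$ be the set $R$ before and after them. Conditioned on the past, $\mathbb E[w(R_t)]\le\frac{n+1}{tk}\,w(R_0)$.
\end{lemma}
\begin{proof}
Assume $R_0\neq\emptyset$ and fix $\theta\in(0,1]$. For each $x\in X$ the sets $\{i\in R_0:Q_i(x)>\mu\}$, $\mu\in\R$, are nested. Let $S(x)$ be the smallest of them that has weight at least $\theta w(R_0)$. If $w(R_t)\ge\theta w(R_0)$, then $R_t\supseteq S(x)$ for the vector $x$ reached after the $t$ rounds.

Now fix any $x\in X$. As long as $S(x)\subseteq R$, each draw hits $S(x)$ with probability at least $\theta$, and a hit destroys this inclusion. Hence $\Pr[S(x)\subseteq R_t]\le(1-\theta)^{tk}$. A union bound over $X$ and integration over $\theta$ give
\[
\frac{\mathbb E[w(R_t)]}{w(R_0)}\le\int_0^\infty\min\{1,2^ne^{-\theta tk}\}\,d\theta=\frac{n\ln2+1}{tk}.\qedhere
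\]
\end{proof}

\begin{theorem}\label{thm:alg}
Consider a monotone problem and suppose that $(tk/(n+1))^p\ge2K$. Let $\I^*$ be any nonempty set of at most $K$ scenarios, and let $\omega$ be the geometric mean of their initial weights. Then Algorithm~\ref{alg} satisfies
\[
\Pr\left[v(\hat\I)<\frac{v(\I^*)}{tp}\right]\le\frac{e^{-N/(6K)}}{\omega}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:shrink} $p$ times. At the end of an iteration, $R$ carries in expectation at most a fraction $1/(2K)$ of the total weight. Doubling adds $w(R)$ to the total. So the final total weight $W$ satisfies $\mathbb E[W]\le(1+\frac1{2K})^N\le e^{N/(2K)}$.

Suppose that $tp\cdot v(\hat\I)<v(\I^*)$. The pair at the end of an iteration is merged from at most $tp$ master solutions. It therefore costs less than $v(\I^*)$ and cannot serve all of $\I^*$. Hence every iteration doubles a weight in $\I^*$. The geometric mean of these weights ends up at least $2^{N/K}\omega$, and so does $W$. By Markov's inequality, this has probability at most $e^{N/(2K)}2^{-N/K}/\omega$. The claim follows from $\ln2-1/2>1/6$.
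\end{proof}

\begin{corollary}\label{cor}
For every monotone problem, Algorithm~\ref{alg} with uniform initial weights, $N=\lceil6k\ln(m/\delta)\rceil$ and suitable $t,p$ returns a set with $v(\hat\I)\ge v_k/\rho$ with probability at least $1-\delta$, where
\[
\rho=\left\lceil\frac{2(n+1)}k\right\rceil\lceil\log_2(2k)\rceil\ \text{ for any $k$},\qquad
\rho=\left\lceil\frac{\ln(2k)}{\ln(k/(n+1))}\right\rceil\ \text{ for }k\ge2(n+1).
\]
In particular, ratio $2$ is reached for $k\ge2(n+1)^2$. The algorithm solves at most $\rho N$ master problems, each with at most $k$ scenarios and each followed by $m$ second-stage evaluations.
\end{corollary}
\begin{proof}
Use $K=k$ and $\omega=1/m$. For the first bound take $t=\lceil2(n+1)/k\rceil$ and $p=\lceil\log_2(2k)\rceil$. For the second take $t=1$ and $p=\rho$.
\end{proof}

For $k=\lfloor n^\gamma\rfloor$ with $\gamma>1$, the second bound equals $\lceil\gamma/(\gamma-1)\rceil$ for large $n$, except that it is larger by one if $\gamma/(\gamma-1)$ is an integer. In the appendix we remove this exception by using the solver for more than master problems.

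\begin{theorem}\label{thm:exact}
For every $\gamma>1$ and $k=\lfloor n^\gamma\rfloor$, there is a solver-aided rule without advice that has ratio $\lceil\gamma/(\gamma-1)\rceil$ for all monotone problems.
\end{theorem}

Together with Theorem~\ref{thm:tsp}, Corollary~\ref{cor} and the bound $v_k\le kv_1$, this proves the first row of Table~\ref{tab}.

\subsection{Guidelines for Application}

\paragraph{Using a Trained Predictor}
Positive normalized scores of a classifier can serve as initial weights. By Theorem~\ref{thm:alg}, the term $\ln m$ in the number of iterations is then replaced by the average of $\ln(1/w_i)$ over an optimal scenario set. This is the logarithmic loss of the prediction. Good predictions thus shorten the search, although by Theorem~\ref{thm:tsp} they cannot be expected to improve the worst-case ratio.

\paragraph{Small First-stage Costs}
Merging adds up only the first-stage costs. If $C$ is the largest first-stage cost among the master solutions found, every merged pair costs at most $v(\hat\I)+(tp-1)C$. The proof of Theorem~\ref{thm:alg} then gives $v(\I^*)\le v(\hat\I)+(tp-1)C$ with the same probability.

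\section{Conclusions}
We determined the worst-case quality with which $k=\lfloor n^\gamma\rfloor$ relevant scenarios can be selected with the help of a solver, for $\gamma\neq1$ and provided that the polynomial hierarchy does not collapse. Monotone two-stage problems admit constant ratios for $\gamma>1$, while one-stage problems do not. For $k\le\sqrt n$, the best single scenario is nearly optimal in the worst case for monotone problems.

These results are theoretical, and the constant ratios need many more scenarios than were used in the experiments of \cite{gk}. Our hard instances have free edges and widely spread costs. It remains open whether solver-aided rules can do better for shortest path problems, or when all costs lie within a constant factor of each other.

\appendix
\section*{Appendix}

\paragraph*{Proof of Theorem~\ref{thm:sp}}
\ \\
A label cover instance is a bipartite multigraph in which each edge $(u,u')$, called a constraint, carries a map from the labels of $u$ to the labels of $u'$. A labeling satisfies the constraint if the label of $u$ is mapped to that of $u'$. The value of the instance is the largest fraction of constraints satisfied by one labeling. For every constant $\nu$, Dinur and Steurer \cite[Corollary~1.4]{dinur} give a polynomial-time reduction that maps a formula of size at least $s$ to an instance of value $1$ if it is satisfiable, and of value at most $(\log s)^{-\nu}$ otherwise. We take $\nu=2\lambda+6$.

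Suppose a rule has ratio $\rho=(\log n)^\lambda$. By \cite{vv}, it suffices to find, in randomized polynomial time with advice, the satisfying assignment $a^*\in\{0,1\}^s$ of a formula $\varphi$ of size $O(s)$ that has exactly one. We use the rule to exclude candidates, in the spirit of \cite{sivakumar}. Let $n=s^\kappa$ for a large constant $\kappa$. We maintain a list of at most $sk$ strings of equal length, one of which is a prefix of $a^*$.

In each step we extend all strings by one bit in both ways and read them as integers. Every difference of two of them has fewer than $s$ prime divisors. So for one of the first $s(2sk)^2$ primes $p$, the strings have distinct residues modulo $p$. Let $D=\lceil\log_2\max\{p,k\}\rceil=O(\log s)$, and let $i^*\in\{0,1\}^D$ be the unknown residue of the correct prefix.

For $j\in[D]$ and $b\in\{0,1\}$, apply the reduction to the formula ``$\varphi(a)$ holds, and bit $j$ of the residue of the prefix of $a$ equals $b$''. Call the result $\Phi_{j,b}$. By repeating constraints cyclically we give all $2D$ instances the same number $M$ of constraints, which at most doubles their values. Thus $\Phi_{j,i^*_j}$ has value $1$, and $\Phi_{j,1-i^*_j}$ has value at most $\eta=2(\log s)^{-\nu}$. Since $D\le s$ for large $s$, their total size is bounded by a polynomial in $s$ that does not depend on $\kappa$. We choose $\kappa$ so that $n$ and $k$ exceed this size.

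The graph has a node for every pair of a vertex and one of its labels, over all $2D$ instances. Left vertices give the first layer and right vertices the second. The edge that joins such a node to the source or sink has the degree of the vertex as its purchase cost. All edges between the two layers are present and free. Dummy nodes bring the number of first-stage variables to $n$.

There is a scenario for every $(i,g)\in\{0,1\}^D\times[M]$. In it, the edges at the source and the sink cost zero. So do the middle edges whose two labels satisfy the $g$th constraint of $\Phi_{j,1-i_j}$ for some $j$. All other edges cost more than $CM$, where $C=2D\rho$.

Buying satisfying labelings of all $\Phi_{j,i_j^*}$ costs $2DM$ and provides a path of cost zero in every scenario with $i\ne i^*$. Hence $v(\I)\le2DM$ whenever $\I$ avoids $\I^*=\{i^*\}\times[M]$.

We claim that $v(\I^*)>CM$. Take a purchase of cost at most $CM$, and call a constraint \textit{connected} if two bought labels satisfy it. Let $L=3DC$. In $\Phi_{j,1-i^*_j}$, the vertices with more than $L$ bought labels have total degree at most $M/(3D)$. If we pick a random bought label at each vertex, every connected constraint that avoids these vertices is satisfied with probability at least $1/L^2$. So there are at most $L^2\eta M$ such constraints, and $L^2\eta\le1/(3D)$ for large $s$ by the choice of $\nu$. Summing over $j$, at most $2M/3$ indices $g$ are connected in one of the instances $\Phi_{j,1-i^*_j}$. For any other $g$, scenario $(i^*,g)$ costs more than $CM$, which proves the claim.

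As $|\I^*|\le k$, with probability at least $2/3$ the rule returns a set with $v(\I)>2DM$, and this set meets $\I^*$. We run the rule $s$ times and keep the strings whose residue occurs in a returned scenario. At most $sk$ strings remain, and the correct one is lost with probability at most $3^{-s}$. After $s$ steps we test all remaining strings. \qed

\paragraph*{Proof of Theorem~\ref{thm:other}}
\ \\
For (a) and (b) we give instances on which $v_k$ has the required gap, depending on whether a good $a$ exists. The collapse then follows as in Theorem~\ref{thm:tsp}.

(a) Use the instance of Theorem~\ref{thm:tsp}(a) with $\beta=1$ and $\varepsilon=1/2$. Set $c=0$ and $X=\{x\in\{0,1\}^n:\sum_jx_j\le\ell\}$. The $n$ first-stage edges are node-disjoint, so some tour avoids them and the problem has a finite value. Each $x\in X$ contains $S_\pi$ for at most one $\pi$. By Lemma~\ref{lem:plans}, $v_k>0$ holds if and only if a good $a$ exists.

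(b) Let $n=s^\kappa$, $\beta=1$, $G=2$, $r=3$ and $P=\lfloor k/(2h)\rfloor$, and let $q$ be the smallest power of two with $q\ge2h$. Then $\tau\le4h$ and \eqref{eq:par} holds. We take sets $Z_1,\ldots,Z_P\subseteq[n_0]$ of size $p$ whose pairwise intersections have size at most $\Delta$. If $\gamma<1$, these are singletons, so $p=1$, $\Delta=0$ and $n_0\le n^\gamma$. If $\gamma>1$, they are graphs of distinct polynomials of degree at most $\Delta$ over $\F_p$, for a prime $p=\Theta(n^{(1-\varepsilon)/2})$ and a large enough constant $\Delta$. Then $n_0=p^2$.

The items are the elements of $[n_0]\times\F_q^3$. A valid plan $(y,T)$ gives the solution $Z_y\times(\F_q^3\setminus T)$; plans with $T=\emptyset$ are always valid. Scenario $(z,\sigma)$ has cost one on $Z_z\times\{\sigma\}$ and zero elsewhere. So a solution costs at most $\Delta$ in the scenarios that its plan covers, and $p$ in all others.

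A circuit that checks a witness of validity and outputs the solution has size $n_0s^{O(1)}$, with an exponent independent of $\kappa$. We describe $X$ by linearizing this circuit, using binary variables of cost zero for its inputs and gates. For large $\kappa$ there are at most $n$ variables, and we pad to exactly $n$. By Lemma~\ref{lem:plans}, $v_k=p$ if a good $a$ exists, and $v_k\le\Delta$ otherwise.

The upper bound is a volume argument, similar to the one for sketching maxima of linear functions in \cite{sketch}. Ignore coordinates that are zero in all scenarios. Start with a list that contains, for each coordinate, a scenario that maximizes it, and let $w$ be the sum of the list. While some scenario has $\sum_jc^i_j/w_j>1$, append it and update $w$. Since $c^i_j\le w_j$, each step raises $\sum_j\ln w_j$ by more than $1/2$. When the list has length $L$, the total increase is at most $n\ln L$. So the process stops with $L=O(n\log n)\le k$.

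Let $x$ solve the master problem of the list, with value $v$. Then $w^\top x\le Lv$, and $c^i_jx_j\le v$ for all $i\in[m]$ and all $j$. By the Cauchy--Schwarz inequality,
\[
\big((c^i)^\top x\big)^2\le\Big(\sum_j\frac{(c^i_j)^2x_j}{w_j}\Big)\,w^\top x\le Lv^2 ,
\]
and thus $v_k\le v([m])\le\sqrt L\,v$. \qed

\paragraph*{Proof of Theorem~\ref{thm:exact}}
\ \\
Let $\alpha=\lceil\gamma/(\gamma-1)\rceil$ and $L=\lceil n/3\rceil$. The rule records subsets of $[m]$, initially none. Let $\mathcal V$ be the set of tuples in $[m]^k$ that meet every recorded set. With an NP oracle we can test whether $\mathcal V$ is empty, and otherwise sample from it uniformly with negligible failure probability \cite{bgp}.

While $\mathcal V\ne\emptyset$, draw $L$ tuples from it independently, and call the set of their entries the \textit{pool}. Run $\alpha-1$ rounds of Algorithm~\ref{alg} on the pool with uniform weights. By Lemma~\ref{lem:shrink}, the expected number of unserved scenarios in the pool is at most $Lk((n+1)/k)^{\alpha-1}$. Since $(\gamma-1)(\alpha-1)\ge1$, this is at most $k/2$ for large $n$. So with probability at least $1/2$, at most $k$ remain. In this case we solve their master problem, merge its solution, and record the set $R\subseteq[m]$ of all unserved scenarios. It is disjoint from the pool.

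Call a set \textit{weak} if less than a fraction $1/64$ of the tuples in $\mathcal V$ avoid it. For fixed $x$, the sets $\{i:Q_i(x)>\mu\}$ are nested. If the pool avoids a weak one among them, it avoids the smallest weak one, which has probability at most $64^{-L}$. Hence a weak set is recorded with probability at most $2^n64^{-L}\le2^{-n}$.

So each repetition multiplies $|\mathcal V|$ by at most $63/64$ with probability at least $1/4$. After $O(k\log(2m))$ repetitions, $\mathcal V$ is empty with probability at least $2/3$. An optimal set of $k$ scenarios then avoids some recorded set, which means that it is served by a pair merged from at most $\alpha$ master solutions. The best master problem solved along the way therefore has value at least $v_k/\alpha$, and we return its scenarios. \qed

\begin{thebibliography}{99}\small
\bibitem{assadi} S.~Assadi. Tight space-approximation tradeoff for the multi-pass streaming set cover problem. In \textit{PODS}, 2017.
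\bibitem{sketch} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden. Sketching valuation functions. In \textit{SODA}, 2012.
\bibitem{bgp} M.~Bellare, O.~Goldreich, and E.~Petrank. Uniform generation of NP-witnesses using an NP-oracle. \textit{Information and Computation}, 163, 2000.
\bibitem{bental} A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski. \textit{Robust Optimization}. Princeton University Press, 2009.
\bibitem{adjustable} A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski. Adjustable robust solutions of uncertain linear programs. \textit{Mathematical Programming}, 99, 2004.
\bibitem{berlekamp} E.~R. Berlekamp. Factoring polynomials over large finite fields. \textit{Mathematics of Computation}, 24, 1970.
\bibitem{bg} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \textit{Discrete \& Computational Geometry}, 14, 1995.
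\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \textit{Journal of the ACM}, 42, 1995.
\bibitem{demaine} E.~D. Demaine, P.~Indyk, S.~Mahabadi, and A.~Vakilian. On streaming and communication complexity of the set cover problem. In \textit{DISC}, 2014.
\bibitem{dinur} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \textit{STOC}, 2014. arXiv:1305.1979.
\bibitem{fairbrother} J.~Fairbrother, M.~Goerigk, and M.~Khosravi. Problem-driven scenario reduction and scenario approximation for robust optimization. arXiv:2410.08863, 2024.
\bibitem{feige} U.~Feige, K.~Jain, M.~Mahdian, and V.~Mirrokni. Robust combinatorial optimization with exponential scenarios. In \textit{IPCO}, 2007.
\bibitem{fomin} F.~V. Fomin, T.-N. Le, D.~Lokshtanov, S.~Saurabh, S.~Thomass\'e, and M.~Zehavi. Lossy kernelization for (implicit) hitting set problems. arXiv:2308.05974, 2023.
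\bibitem{khosravi} M.~Goerigk and M.~Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.
\bibitem{gk} M.~Goerigk and J.~Kurtz. Data-driven prediction of relevant scenarios for robust combinatorial optimization. arXiv:2203.16642, 2022.
\bibitem{gupta} A.~Gupta, V.~Nagarajan, and R.~Ravi. Thresholded covering algorithms for robust and max-min optimization. arXiv:0912.1045, 2009.
\bibitem{guv} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \textit{Journal of the ACM}, 56, 2009.
\bibitem{karp} R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform complexity classes. In \textit{STOC}, 1980.
\bibitem{kouvelis} P.~Kouvelis and G.~Yu. \textit{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.
\bibitem{lin} T.~Lin, J.~Zhou, J.~Bi, Y.~Wu, W.~Song, Z.~Cao, and J.~Zhang. Learning scenario reduction for two-stage robust optimization with discrete uncertainty. arXiv:2605.14494, 2026.
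\bibitem{pv} F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In \textit{FOCS}, 2005.
\bibitem{shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \textit{Mathematics of Computation}, 54, 1990.
\bibitem{sipser} M.~Sipser. \textit{Introduction to the Theory of Computation}. Cengage, third edition, 2013.
\bibitem{sivakumar} D.~Sivakumar. On membership comparable sets. \textit{Journal of Computer and System Sciences}, 59, 1999.
\bibitem{umans} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \textit{FOCS}, 1999.
\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \textit{Theoretical Computer Science}, 47, 1986.
\bibitem{zeng} B.~Zeng and L.~Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. \textit{Operations Research Letters}, 41, 2013.
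\end{thebibliography}

\end{document}
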